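\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\re}{Re}

\title{Fixed-Time Sliding Mode Control of a Parabolic--Elliptic System with Boundary Perturbation: Which Sensors Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear parabolic--elliptic system on an interval whose boundary input is corrupted by a measurable disturbance with a known bound. For any finite family of noise-free sensors that are continuous on $H^1$, we prove that output feedback can bring the whole state to rest in finite time if and only if the spectrum is simple and there are no invariant zeros. A sliding mode controller with memory and a periodic clock then does so in any prescribed time, with unique solutions and a relay gain equal to the disturbance bound. For simple spectrum we give two explicit designs that tolerate noise of unknown small size $\eps$. If the elliptic state is driven by the parabolic one, their two values at the uncontrolled end suffice, and the error is of order $\eps^{3/4}$. Exactly one scalar sensor suffices, up to scaling, and its error is of order $(\log(1/\eps))^{-3/4}$. Both orders are optimal for these sensors.
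\end{abstract}

\section{Introduction}

A parabolic equation is coupled to an elliptic one when one of two diffusing quantities relaxes much faster than the other, as in models of chemotaxis and of electrochemical cells. The coupling can destabilize a stable parabolic equation. For the system considered here, \citet{AM} designed backstepping controllers and observers, without disturbances and under a restriction on the coupling.

\citet{LL} added a bounded disturbance to the boundary input. Their main result (Theorem~3 there) states that a relay drives a scalar variable $s=\langle\psi,u\rangle$ to zero in finite time. It assumes a bound on a remainder $R(t)$ that depends on the closed-loop solution, and the relay gain must dominate this bound as well as the disturbance. They also give an existence theorem for solutions. Exponential decay of the state is stated under a further condition which, for $\alpha\ge0$ in \eqref{eq:sys}, makes the uncontrolled system stable.

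Several stronger results are known for related systems. State feedback rejects matched boundary disturbances with asymptotic convergence for a class of abstract systems \citep{BMP}, and at any exponential rate for the heat equation \citep{GH}. Output feedback based on disturbance estimation is developed for the heat equation by \citet{FG}, and with exponential convergence for collocated boundary control systems by \citet{HP}. Without disturbances, time-varying feedback stabilizes one-dimensional parabolic equations in finite time \citep{CN,SKV,XXZ}. \citet{WL} obtain prescribed-time stabilization of a disturbed heat equation by combining such feedback with a disturbance estimator, and \citet{LRC} study robust fixed-time stabilization in Hilbert spaces.

In finite dimensions, the state can be recovered in spite of an unknown input exactly when there are no invariant zeros; see \citet{Hau}. For controllable systems this leads to finite-time output feedback by high-order sliding modes \citep{AFL}. That method differentiates the output finitely many times, which cannot recover the state of a parabolic equation. We know of no earlier characterization of the sensors that allow finite-time rejection in the parabolic setting. Our contributions are as follows.
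\begin{enumerate}
\item We give a necessary and sufficient condition for finite-time convergence of the \emph{whole state} under noise-free output feedback (Theorem~\ref{th:iff}). When it holds, the settling time can be prescribed independently of the initial state, the solution is unique, and the relay gain is the least possible. No bound on a remainder and no open-loop stability are assumed.
\item For $\beta\ne0$ we give an explicit controller that measures only $u(0,t)$ and $v(0,t)$. It removes the controllable part of the state in a prescribed time (Theorem~\ref{th:two}). This part is the whole state when the spectrum is simple.
\item For simple spectrum we show that exactly one scalar sensor allows finite-time convergence, and we give an explicit controller for it, although its relative degree is infinite (Theorem~\ref{th:one}).
\item Both explicit controllers have the optimal order of accuracy under small measurement noise, without knowing its size (Proposition~\ref{pr:low}).
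\end{enumerate}
The law of \citet{LL} is static. Ours uses memory, a periodic clock, and the exact coefficients of the plant.

Several tools are borrowed. The sliding variable is of the integral type of \citet{US}, and the nominal control comes from the moment method of \citet{FR}. The filters rest on flatness \citep{LMR,Meu} and on flatness-based modulating functions \citep{FD}. The estimator for one sensor aims at robust exactness in the sense of \citet{Lev}. It compares windows of different lengths, an idea found in \citet{Lep} and \citet{SH}.

\section{Problem Statement}

For $x\in(0,1)$ and $t>0$, consider
\begin{equation}\label{eq:sys}
\begin{gathered}
u_t=u_{xx}-\rho u+\alpha v,\qquad 0=v_{xx}-\gamma v+\beta u,\\
u_x(0,t)=v_x(0,t)=v_x(1,t)=0,\qquad u_x(1,t)=\omega(t)+d(t),\qquad u(\cdot,0)=u_0.
\end{gathered}
\end{equation}
The control $\omega$ is measurable and locally bounded. The disturbance $d$ is \emph{admissible} if it is measurable and $|d|\le d_{\max}$, where $d_{\max}>0$ is known. The coefficients are real. We put $\kappa_n=n^2\pi^2$ and assume throughout that $\gamma\neq-\kappa_n$ for all $n\ge0$. Then $v=\beta(\gamma-\partial_{xx})^{-1}u$, so every $L^2$ bound on $u$ is an $H^2$ bound on $v$.

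Let $H=L^2(0,1)$, with norm $\|\cdot\|$, and $V=H^1(0,1)$. The weak form of \eqref{eq:sys} is the equation in $V'$
\[
\dot u=Au+Bw,\qquad w=\omega+d,\qquad A=\partial_{xx}-\rho+\alpha\beta(\gamma-\partial_{xx})^{-1},\qquad B=\delta_1,
\]
where $\partial_{xx}$ carries Neumann conditions. For $u_0\in H$ it has a unique solution in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, which is continuous in $V$ for $t>0$. We write $S(t)=e^{tA}$. In the orthonormal basis $e_0=1$, $e_n=\sqrt2\cos n\pi x$, the coefficients $z_n=\langle e_n,u\rangle$ satisfy
\begin{equation}\label{eq:modes}
\dot z_n=\lambda_nz_n+b_nw,\qquad \lambda_n=-\rho-\kappa_n+\frac{\alpha\beta}{\gamma+\kappa_n},\qquad b_n=e_n(1).
\end{equation}
The spectrum is simple exactly when
\begin{equation}\label{eq:S}
\alpha\beta\ne-(\gamma+\kappa_n)(\gamma+\kappa_l)\qquad\text{for all }n\ne l.
\end{equation}
This holds, for instance, whenever $\gamma>0$ and $\alpha\beta\ge0$. Let $\Pi$ be the orthogonal projection onto the span of the eigenfunctions of $A$ that vanish at $x=1$. Then $\Pi=0$ if and only if \eqref{eq:S} holds, and for every input
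\begin{equation}\label{eq:Pi}
\Pi u(t)=S(t)\Pi u_0 .
\end{equation}

The measurement is
\[
y(t)=\cC u(t)+\nu(t)\quad(t>0),\qquad \cC=(\cC_1,\dots,\cC_m),\quad \cC_j\in V'.
\]
This covers point values and weighted averages of $u$ and $v$. The noise $\nu$ is a bounded Borel function, and $\nu=0$ unless noise is mentioned. A number $p\in\mathbb C$ is an (invariant) \emph{zero} if there is a nonzero complex pair $(\phi,a)\in V\times\mathbb C$ with
\begin{equation}\label{eq:zero}
(p-A)\phi=Ba,\qquad \cC\phi=0 .
\end{equation}

Our negative results concern all causal laws, including multivalued ones. A \emph{controller} is a family $(\mathcal F_t)_{t>0}$, closed under restriction, where $\mathcal F_t$ is a set of pairs $(y,\omega)$ defined on $(0,t]$. A \emph{closed-loop solution} on $[0,t]$ is a solution of \eqref{eq:sys} with $(y,\omega)\in\mathcal F_t$. It is \emph{global} if this holds for all $t$. We require that, for every $u_0$ and admissible $d$, global solutions exist and every solution on a bounded interval extends to a global one.

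The goal is to obtain $u(t)=v(t)=0$ after a finite time, for every $u_0\in H$ and every admissible $d$.

Below, $M$ denotes constants that may depend on the coefficients, the sensors, $d_{\max}$ and the design parameters $T,K$. They do not depend on $u_0$, $d$, $\nu$, time, or any index.

\section{Main results}

\subsection{Robust Stabilization}

Fix $T>0$, and put $\tau=T/2$ and $t_k=k\tau$. We use the following known result \citep{FR}; see also \citet[Section~3]{FGT}. If $0<\Lambda_1<\Lambda_2<\cdots$ are uniformly separated and $\sum1/\Lambda_j<\infty$, then on any interval $(0,\tau')$ the functions $e^{-\Lambda_j\theta}$ have a biorthogonal family whose $L^2$ norms are $O(e^{\sigma\Lambda_j})$ for every $\sigma>0$.

Apply this, after a shift, to the distinct eigenvalues $\lambda$ of $A$, with $\tau'=\tau/2$. Convolve each biorthogonal function with the indicator of $[0,\tau/2]$ and divide by $\int_0^{\tau/2}e^{\lambda\theta}d\theta$. This gives functions $q_\lambda$ with
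\[
\int_0^\tau e^{\lambda'\theta}q_\lambda(\theta)\,d\theta=\delta_{\lambda\lambda'},\qquad \|q_\lambda\|_\infty\le Me^{|\lambda|\tau/4}.
\]
Put $B_\lambda=\sum_{\lambda_n=\lambda}b_ne_n$ and
\begin{equation}\label{eq:f}
f_n(\theta)=-\frac{b_ne^{\lambda_n\tau}}{\|B_{\lambda_n}\|^2}\,q_{\lambda_n}(\tau-\theta),\qquad\text{so that}\qquad \|f_n\|_\infty\le Me^{-3\kappa_n\tau/4}.
\end{equation}

An \emph{estimator} computes numbers $\hat z_n(t)$ from $(y,\omega)$ on $(0,t]$. We always set $\hat z_n(0)=0$ and extend $y,\omega,d$ by zero to $t\le0$. On $[t_k,t_{k+1})$ the control law is
\begin{equation}\label{eq:law}
\begin{aligned}
\omega(t)&\in\omega_0(t)-K\sign s(t)\quad\text{a.e.},\qquad \omega_0(t)=\sum_{n\ge0}f_n(t-t_k)\hat z_n(t_k),\\
s(t)&=\hat z_0(t)-\hat z_0(t_k)-\int_{t_k}^t\big(\lambda_0\hat z_0(r)+\omega_0(r)\big)\,dr,
\end{aligned}
\end{equation}
with $\sign0=[-1,1]$. We say that \eqref{eq:law} \emph{stabilizes in time $T$} if, without noise:
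\begin{itemize}
\item for every $u_0\in H$ and admissible $d$, there is exactly one closed-loop solution on each interval $[0,t]$;
\item $s(t)=0$ for $t\ge T/2$, and $u(t)=v(t)=0$ for $t\ge T$;
\item $\sup_{t\ge0}\|u(t)\|\to0$ as $\|u_0\|\to0$, uniformly in $d$.
\end{itemize}

\begin{theorem}\label{th:iff}
For any sensors $\cC_1,\dots,\cC_m\in V'$ and noise-free measurements, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a controller under which, for every $u_0\in H$ and admissible $d$, every global closed-loop solution vanishes after some time. This time may depend on the solution.
\item[(ii)] Condition \eqref{eq:S} holds and there are no zeros.
\item[(iii)] There is an estimator with which \eqref{eq:law} stabilizes in time $T$, for every $T>0$ and every $K\ge d_{\max}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Once $u\equiv0$, we have $\omega_0=0$ from the next sampling time on, and \eqref{eq:modes} forces $\omega=-d$. Hence the condition $K\ge d_{\max}$ cannot be weakened. The estimator in Theorem~\ref{th:iff} is an exact inversion, for which we claim no bound under noise. The next two theorems give explicit estimators with such bounds.
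\end{remark}

We shall use the entire functions
\[
F(\mu)=\sqrt\mu\,\sinh\sqrt\mu,\qquad D(p)=(p-\lambda_0)\prod_{n\ge1}\frac{p-\lambda_n}{\kappa_n},\qquad D_n(p)=\frac{D(p)}{p-\lambda_n}.
\]

\begin{theorem}\label{th:two}
Let $\beta\ne0$, $\cC u=(u(0),v(0))$, $T>0$ and $K\ge d_{\max}$. There are continuous kernels $L_n:[0,T/8]\to\mathbb R^2$ such that the law \eqref{eq:law} with
\begin{equation}\label{eq:lin}
\hat z_n(t)=\frac{b_nF(\gamma)}{\beta}\,y_2(t)+\int_0^{T/8}L_n(\theta)\cdot y(t-\theta)\,d\theta
\end{equation}
has the following property. For every $u_0\in H$, admissible $d$, $\eps\ge0$ and noise with $|\nu|\le\eps$, there is a unique closed-loop solution, and
\[
|s(t)|\le M\eps\quad(t\ge T/2),\qquad \|u(t)-S(t)\Pi u_0\|\le M(\eps+\eps^{3/4})\quad(t\ge T).
\]
If \eqref{eq:S} holds, then $\Pi=0$ and the law stabilizes in time $T$.
\end{theorem}

\begin{theorem}\label{th:one}
Assume \eqref{eq:S}.
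\begin{enumerate}
\item[(a)] Up to a nonzero factor, exactly one scalar sensor in $V'$ has no zeros. It is given by $\cC^\flat e_n=1/(b_nD'(\lambda_n))$ and has the form
\[
\cC^\flat u=u(0)+\langle\psi^\flat,u\rangle,\qquad \psi^\flat\in V.
\]
Moreover, $\psi^\flat=0$ if and only if $\alpha\beta=0$.
\item[(b)] Let $\cC=\cC^\flat$, $T>0$ and $K\ge d_{\max}$. With the estimator \eqref{eq:sat} below, the law \eqref{eq:law} stabilizes in time $T$. For every $u_0\in H$, admissible $d$, $0<\eps\le1/2$ and noise with $|\nu|\le\eps$, the same law has a unique closed-loop solution, and
\[
\|u(t)\|\le M\big(\log(1/\eps)\big)^{-3/4}\qquad(t\ge T).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorems~\ref{th:iff} and~\ref{th:one}, no controller that measures only one average $\langle\psi,u\rangle$, $\psi\in H$, brings all solutions to rest in finite time. This includes the law (9) of \citet{LL}. If $\alpha\beta\ne0$, neither sensor in Theorem~\ref{th:two} can be dropped. If $\alpha\beta=0$, then $u(0,t)$ alone suffices. This covers the heat equation with any constant reaction coefficient.
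\end{remark}

The orders of accuracy in Theorems~\ref{th:two} and~\ref{th:one} are optimal.

\begin{proposition}\label{pr:low}
Put $E(\eps)=\eps^{3/4}$ in the setting of Theorem~\ref{th:two}, and $E(\eps)=(\log(1/\eps))^{-3/4}$ in that of Theorem~\ref{th:one}(b). There are $c_0,\eps_0>0$ with the following property. For every controller using the given sensors, every $t\ge T$ and $0<\eps\le\eps_0$, some closed-loop solution on $[0,t]$ with $u_0=0$, admissible $d$ and $|\nu|\le\eps$ satisfies $\|u(t)\|\ge c_0E(\eps)$.
\end{proposition}

\subsection{Well-posedness}

The next theorem reduces the study of the discontinuous closed loop to that of the estimation error.

\begin{theorem}\label{th:wp}
Let $K\ge d_{\max}$, and fix $u_0\in H$, an admissible $d$ and a noise $\nu$. Suppose that the errors $\hat z_n-z_n$ are Borel functions that do not depend on $\omega$, and that for every $k$
\[
\eta_k:=\sup_{n\ge0}\ \sup_{t_k\le t<t_{k+1}}e^{-2\kappa_n\tau/3}\,|\hat z_n(t)-z_n(t)|<\infty .
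\]
Then \eqref{eq:sys}, \eqref{eq:law} has exactly one solution on each interval $[0,t]$. With $P=I-\Pi$ and $t_k\le t<t_{k+1}$,
\begin{gather*}
|s(t)|\le M\eta_k,\qquad \|Pu(t_{k+1})\|\le M(\eta_k+\eta_k^{3/4}),\\
\|Pu(t)\|\le M\big(\|Pu(t_k)\|+\eta_k+\eta_k^{3/4}\big).
\end{gather*}
\end{theorem}

Under these hypotheses and \eqref{eq:S}, the law therefore stabilizes in time $T$ as soon as, without noise,
\begin{equation}\label{eq:crit}
\eta_k=0\ \text{ for }k\ge1,\qquad \eta_0\to0\ \text{ as }\|u_0\|\to0,\text{ uniformly in }d.
\end{equation}

\section{Proofs of the main results}

The proof of Theorem~\ref{th:wp} comes last and does not use the other results.

Since $|p-\lambda_n|\le\kappa_n+|p|+M$ and $F(\mu)=\mu\prod_{n\ge1}(1+\mu/\kappa_n)$, we have
\begin{equation}\label{eq:Dn}
|D(p)|+(1+\kappa_n)|D_n(p)|\le Me^{2\sqrt{|p|}}.
\end{equation}
The operator $D(p)(p-A)^{-1}$ is diagonal with entries $D_n(p)$. It is therefore an entire $\mathcal L(V',V)$-valued function of order at most $1/2$.

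Let $\mathcal Q$ be the field of quotients of entire functions of order at most $1/2$. We use three classical facts \citep{Levin}. An entire element of $\mathcal Q$ has order at most $1/2$. An entire function of order less than one that never vanishes is constant (Hadamard). An entire function of order less than $2/3$ that is bounded on the sides of a sector of opening $3\pi/2$ is bounded in that sector (Phragm\'en--Lindel\"of).

\begin{proof}[\textbf{Proof of Theorem~\ref{th:iff}}]
Clearly (iii) implies (i).

\emph{(ii) implies (iii).} The main step is the following claim: if there are no zeros, and $u$ is a solution on $[0,t_*]$ with bounded input $w$ and $\cC u=0$, then $u(t_*)=0$.

Put $g_0=u(0)$ and $g_1=u(t_*)$, and let $\tilde u,\tilde w$ be the Laplace transforms of $u,w$ over $[0,t_*]$. Then
\begin{equation}\label{eq:lap}
(p-A)\tilde u=g_0-e^{-pt_*}g_1+B\tilde w,\qquad \cC\tilde u=0 .
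\end{equation}
As there are no zeros, some $G_j(p)=\cC_j(p-A)^{-1}B$, say $G_1$, is not identically zero. For $i=0,1$ define the meromorphic functions
\[
a_i=-\frac{\cC_1(p-A)^{-1}g_i}{G_1},\qquad \phi_i=(p-A)^{-1}(g_i+Ba_i).
\]
Solving \eqref{eq:lap} with the first sensor gives
\[
\tilde w=a_0-e^{-pt_*}a_1,\qquad \tilde u=\phi_0-e^{-pt_*}\phi_1 .
\]
Hence $\cC_j\phi_0=e^{-pt_*}\cC_j\phi_1$ for every $j$. By \eqref{eq:Dn}, the functions $a_i$ and $\cC_j\phi_i$ lie in $\mathcal Q$, while $e^{-pt_*}$ does not. Therefore $\cC\phi_0=\cC\phi_1=0$.

We now have $(p-A)\phi_i-Ba_i=g_i$ and $\cC\phi_i=0$. At a pole of the pair $(\phi_i,a_i)$, its leading Laurent coefficient would solve \eqref{eq:zero}. So both pairs are entire, and $a_0,a_1$ have order at most $1/2$. It follows that
\[
a_1(p)=e^{pt_*}a_0(p)-\int_0^{t_*}e^{p(t_*-t)}w(t)\,dt
\]
tends to zero as $p\to\infty$ in the sector $|\arg p|\ge3\pi/4$. By Phragm\'en--Lindel\"of, $a_1$ is also bounded in the complementary sector. Thus it is constant, hence zero. Then $\phi_1=(p-A)^{-1}g_1$ is entire. Its residues are the spectral projections of $g_1$, so $g_1=0$. This proves the claim.

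By linearity, all solutions on $[0,t]$ with bounded inputs and the same output have the same final state. Let $\hat z_n(t)$ be the coefficients of this state, or zero if no solution has output $y$. In the noise-free plant, $\hat z_n(t)=z_n(t)$ for all $t>0$, whatever $\omega$ is. Thus $\eta_k=0$ for $k\ge1$ and $\eta_0\le\|u_0\|$. Theorem~\ref{th:wp} and \eqref{eq:crit} give (iii).

\emph{(i) implies (ii).} Condition \eqref{eq:S} follows from \eqref{eq:Pi}. Suppose that $p$ is a zero. Scale $(\phi,a)$ in \eqref{eq:zero} so that $\re\phi\ne0$ and $2|a|\le d_{\max}$, and put
\[
\xi(t)=\re(e^{pt}\phi),\qquad d_\xi(t)=\re(e^{pt}a).
\]
Then $\xi$ solves the plant equation with input $d_\xi$, and $\cC\xi=0$. Adding a time shift of $\pm(\xi,d_\xi)$ to $(u,d)$ leaves $(y,\omega)$ unchanged. It thus turns a closed-loop solution into another one.

Let $\re p\le0$, and let $u$ be a global solution with $d=0$. Then $u+\xi$ is a global solution with the admissible disturbance $d_\xi$. Since $\xi$ is analytic and $\xi(0)\ne0$, the two cannot both vanish for large $t$. This contradicts (i).

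Let $\re p>0$. Choose $L>0$ with $\vartheta=e^{-L\re p}\le\|\re\phi\|/(4\|\phi\|)$. We construct closed-loop solutions $u^k$ on $[0,kL]$ by induction. Extend $u^{k-1}$ to a closed-loop solution $\bar u$ on $[0,kL]$, with zero disturbance on the new interval. For $k=1$, take any solution $\bar u$ with $d=0$. On $[0,kL]$ add $\pm(\xi,d_\xi)(\cdot-kL)$ to $\bar u$ and its disturbance. The result is $u^k$, and the sign is chosen so that
\[
\|u^k(kL)\|=\|\bar u(kL)\pm\re\phi\|\ge\|\re\phi\| .
\]
On $((j-1)L,jL]$ only the steps $k\ge j$ contribute to the disturbance. It is therefore bounded by $|a|/(1-\vartheta)\le d_{\max}$ at every step.

On each bounded interval the corrections are summable, and they never change $(y,\omega)$. The limit $u$ is thus a global closed-loop solution with an admissible disturbance. For every $k$,
\[
\|u(kL)\|\ge\|\re\phi\|-\frac{\vartheta}{1-\vartheta}\|\phi\|\ge\frac23\|\re\phi\| .
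\]
This again contradicts (i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:two}}]
\emph{Moments that do not see the input.} Define $\psi_j$ by
\[
\cosh\big(\sqrt{\gamma+r}\,(1-x)\big)=\sum_{j\ge0}r^j\psi_j(x),\qquad \psi_{-1}=0 .
\]
Then $\psi_j''=\gamma\psi_j+\psi_{j-1}$, $\psi_j'(1)=0$ and $\psi_j(1)=\delta_{j0}$. Cauchy's estimate on $|r|=j^2$ gives
\begin{equation}\label{eq:psi}
\|\psi_j\|_{C^1}\le M^{j+1}/(j!)^2 .
\end{equation}
Put $I_j(t)=\langle\psi_j,u(t)\rangle$. Testing the elliptic equation with $\psi_j$ gives
\[
\langle\psi_{j-1},v\rangle=-\beta I_j-\psi_j'(0)\,v(0,t).
\]
For $j=0$ this reads $I_0=F(\gamma)v(0,t)/\beta$. Testing the parabolic equation with $\psi_j$, $j\ge1$, and using the last identity with index $j+1$, we get
\begin{equation}\label{eq:chain}
\begin{aligned}
\dot I_j&=I_{j-1}+(\gamma-\rho)I_j-\alpha\beta I_{j+1}+\ell_j,\\
\ell_j(t)&=\psi_j'(0)\,u(0,t)-\alpha\psi_{j+1}'(0)\,v(0,t).
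\end{aligned}
\end{equation}
The input is absent because $\psi_j(1)=0$. The functions $I_0$ and $\ell_j$ are measured.

\emph{Weights.} Fix $n$, and put $r=-\kappa_n-\gamma$, $R=1+|r|$ and $h=\tau/4=T/8$. Since $e_n=b_n\cos(n\pi(1-x))$, we have $z_n=b_n\sum_{j\ge0}r^jI_j$.

Consider sequences $(a_j)_{j\ge1}$ with the norm $\sup_j|a_j|R^{-j}$ and the convention $a_0=0$. The operator
\[
(Ja)_j=a_{j+1}+(\gamma-\rho)a_j-\alpha\beta a_{j-1}
\]
has norm at most $R'=R+|\gamma-\rho|+|\alpha\beta|\le\kappa_n+M$. Let $\bar a(\theta)=e^{\theta J}(r^j)_{j\ge1}$. On $[0,h]$,
\[
|\bar a_1^{(l)}|\le R\,(R')^le^{R'h}\le R\,e^{2R'h}\,l!\,h^{-l}.
\]
Take a Gevrey cutoff $\chi$, equal to $1$ near $0$ and to $0$ near $h$, with $|\chi^{(l)}|\le M^{l+1}(l!)^{3/2}$. Define
\begin{equation}\label{eq:rec}
a_1=\chi\bar a_1,\qquad a_{j+1}=a_j'-(\gamma-\rho)a_j+\alpha\beta a_{j-1}\quad(j\ge1).
\end{equation}
The $\bar a_j$ obey the same recursion, so $a_j=\bar a_j$ near $0$. Hence $a_j(0)=r^j$, and clearly $a_j(h)=0$.

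Each $a_j$ is a combination of derivatives of $a_1$ of order less than $j$, with coefficients whose absolute values sum to at most $M^j$. Leibniz's rule gives
\begin{equation}\label{eq:a}
\|a_j\|_{C^1[0,h]}\le R\,e^{2R'h}M^j(j!)^{3/2}.
\end{equation}

\emph{Reconstruction.} By \eqref{eq:psi} and \eqref{eq:a}, the following series converge absolutely and may be differentiated term by term. For $t\ge h$, \eqref{eq:chain} and \eqref{eq:rec} give
\[
\frac{d}{d\theta}\sum_{j\ge1}a_j(\theta)I_j(t-\theta)=-a_1(\theta)I_0(t-\theta)-\sum_{j\ge1}a_j(\theta)\ell_j(t-\theta).
\]
Integrating over $[0,h]$, we obtain
\[
z_n(t)=b_nI_0(t)+b_n\int_0^h\Big(a_1(\theta)I_0(t-\theta)+\sum_{j\ge1}a_j(\theta)\ell_j(t-\theta)\Big)d\theta .
\]
The right side is \eqref{eq:lin} for the noise-free output, with
\[
L_n=b_n\Big(\sum_{j\ge1}\psi_j'(0)a_j,\ \ \frac{F(\gamma)}{\beta}a_1-\alpha\sum_{j\ge1}\psi_{j+1}'(0)a_j\Big).
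\]
These kernels satisfy $\|L_n\|_\infty\le M(1+\kappa_n)e^{\kappa_n\tau/2}\le Me^{2\kappa_n\tau/3}$.

If $u_0=0$, the solution extends by zero to $t<0$, and the formula holds for all $t\ge0$. By linearity, the errors depend only on $u_0$ and $\nu$, and only on $\nu$ when $t\ge h$. Thus $\eta_k\le M\eps$ for $k\ge1$. For the free response $S(t)u_0$, the first output is at most $M\|u_0\|$ in $L^1(0,\tau)$, and the second is at most $M\|u_0\|$ in the supremum norm on $[0,\tau]$. Hence $\eta_0\le M(\|u_0\|+\eps)$. The theorem follows from Theorem~\ref{th:wp}, \eqref{eq:Pi} and \eqref{eq:crit}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:one}}]
\emph{Uniqueness of the sensor.} Let $\cC$ be a scalar sensor without zeros. The entire function $N(p)=D(p)\,\cC(p-A)^{-1}B$ has order at most $1/2$. It does not vanish off the spectrum, since otherwise $((p-A)^{-1}B,1)$ would solve \eqref{eq:zero}. Also $N(\lambda_n)=b_nD'(\lambda_n)\,\cC e_n\ne0$, since $(e_n,0)$ does not solve \eqref{eq:zero}. So $N$ is a nonzero constant, and $\cC=N\cC^\flat$.

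\emph{Form of the sensor.} Let $\mu_1,\mu_2$ be the roots of $(\mu-p-\rho)(\mu-\gamma)=\alpha\beta$. Then $(\kappa_n+\mu_1)(\kappa_n+\mu_2)=(\kappa_n+\gamma)(p-\lambda_n)$, and therefore
\begin{equation}\label{eq:D}
D(p)=\frac{F(\mu_1)F(\mu_2)}{F(\gamma)}.
\end{equation}
For large $|p|$ we label the roots so that $\mu_1=p+\rho+O(1/|p|)$ and $\mu_2=\gamma+O(1/|p|)$.

Put $x_n=1/(\gamma+\kappa_n)$. At $p=\lambda_n$ with $n$ large, we have $\mu_1=-\kappa_n$, $\mu_2=\gamma+\alpha\beta x_n$ and $dp/d\mu_1=1+\alpha\beta x_n^2$. Since $F'(-\kappa_n)=1/(b_ne_n(0))$,
\[
\cC^\flat e_n=e_n(0)\,\frac{F(\gamma)(1+\alpha\beta x_n^2)}{F(\gamma+\alpha\beta x_n)}=e_n(0)+O(n^{-2}).
\]
This gives the stated form, with $\psi^\flat\in V$. If $\alpha\beta=0$, then $D(p)=F(p+\rho)$ and $\psi^\flat=0$. Conversely, if $\psi^\flat=0$, the identity theorem gives $F(\gamma+\alpha\beta x)=F(\gamma)(1+\alpha\beta x^2)$ for all $x$. As $F$ is not a polynomial, $\alpha\beta=0$.

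On the circles $|p+\rho|=(j+\frac12)^2\pi^2$ with $j$ large, $\sqrt{\mu_1}$ stays at distance at least $1$ from $i\pi\mathbb Z$. By \eqref{eq:D}, $1/D\to0$ uniformly on these circles. The residue theorem gives
\begin{equation}\label{eq:G}
\frac1{D(p)}=\sum_{n\ge0}\frac1{D'(\lambda_n)(p-\lambda_n)}=\cC^\flat(p-A)^{-1}B .
\end{equation}
Hence there are no zeros off the spectrum. At $p=\lambda_n$, the first equation in \eqref{eq:zero} forces $a=0$ and $\phi\in\mathbb Ce_n$, and $\cC^\flat e_n\ne0$. This proves (a).

\emph{Kernels.} Write $D_n(\lambda_n+p)=\sum_lc_{n,l}p^l$. By \eqref{eq:Dn} and Cauchy's estimate on $|p|=l^2$,
\[
|c_{n,l}|\le Me^{Mn}e^{2l}/(l!)^2 .
\]
Put $h_j=2^{-j}\tau$, $\Lambda=16e^2$ and $N_j=\lceil\Lambda/h_j\rceil$. Let $\varphi_j$ be the infinite convolution of the uniform probability densities on $[0,\Lambda/(i+N_j)^2]$, $i\ge1$ \citep[Section~1.3]{Hor}. It is a smooth probability density supported in $[0,h_j]$. Differentiating each of the first $l$ factors once gives
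\[
\|\varphi_j^{(l)}\|_{L^1}\le\Big(\frac2\Lambda\Big)^l\Big(\frac{(l+N_j)!}{N_j!}\Big)^2\le4^{N_j}\Big(\frac8\Lambda\Big)^l(l!)^2 .
\]
Since $\|\varphi_j^{(l)}\|_\infty\le\|\varphi_j^{(l+1)}\|_{L^1}$, the series
\[
L_{n,j}(\theta)=b_ne^{\lambda_n\theta}\sum_{l\ge0}c_{n,l}\,\varphi_j^{(l)}(\theta)
\]
converges uniformly, and
\begin{equation}\label{eq:L}
\|L_{n,j}\|_\infty\le Me^{Mn}\exp(M2^j).
\end{equation}
The Laplace transform of $L_{n,j}$ is $b_nD_n(p)\tilde\varphi_j(p-\lambda_n)$, where $\tilde\varphi_j$ is that of $\varphi_j$.

We claim that, if $t\ge\tau$ or $u_0=0$, then
\begin{equation}\label{eq:flat}
\int_0^{h_j}L_{n,j}(\theta)\,\cC^\flat u(t-\theta)\,d\theta=\int_0^{h_j}\varphi_j(\theta)e^{\lambda_n\theta}z_n(t-\theta)\,d\theta .
\end{equation}
For $u_0=0$, extend $u$ by zero to negative times. By causality we may take $w$ bounded. By \eqref{eq:G}, both sides then have the Laplace transform $b_n\tilde\varphi_j(p-\lambda_n)\tilde w(p)/(p-\lambda_n)$. For $w=0$, $u_0=e_l$ and $t\ge\tau$, both sides equal $\delta_{nl}e^{\lambda_nt}$, because $D_n(\lambda_l)=\delta_{nl}D'(\lambda_n)$. The claim follows by linearity and density.

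\emph{The estimator.} Put
\[
X_{n,j}(t)=\int_0^{h_j}L_{n,j}(\theta)y(t-\theta)\,d\theta+b_n\int_0^{h_j}\varphi_j(\theta)\int_0^\theta e^{\lambda_nr}\omega(t-r)\,dr\,d\theta
\]
and $\Gamma=\sqrt2\,d_{\max}\sup_{n\ge0,\,0\le r\le\tau}e^{\lambda_nr}$. Let $\sat_b$ be the projection of $\mathbb R$ onto $[-b,b]$. Define
\begin{equation}\label{eq:sat}
\hat z_n=X_{n,0}+\sum_{j\ge0}\sat_{2\Gamma h_j}\big(X_{n,j+1}-X_{n,j}\big).
\end{equation}
The series converges uniformly, whatever the data are.

Suppose that $\nu=0$, and that $t\ge\tau$ or $u_0=0$. By \eqref{eq:modes} and \eqref{eq:flat},
\[
X_{n,j}(t)-z_n(t)=-b_n\int_0^{h_j}\varphi_j(\theta)\int_0^\theta e^{\lambda_nr}d(t-r)\,dr\,d\theta .
\]
This is at most $\Gamma h_j$ in absolute value. No saturation is then active, the series telescopes, and $\hat z_n(t)=z_n(t)$. The same identity and linearity show that $X_{n,j}-z_n$ is independent of $\omega$ for all $u_0$, $\nu$ and $t$. Hence so is $\hat z_n-z_n$.

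Now perturb $y$ by a function of norm at most $M\eps$ in $L^1(t-\tau,t)$, and let $j_0\ge0$. For $X_{n,0}$ and the terms $j<j_0$ of \eqref{eq:sat}, use \eqref{eq:L} and the fact that $\sat_b$ is $1$-Lipschitz. Each remaining term changes by at most $4\Gamma h_j$. Thus $\hat z_n(t)$ changes by at most
\[
Me^{Mn}\big(\eps\exp(M2^{j_0})+2^{-j_0}\big).
\]
For $\eps\le1/2$, take the largest $j_0$ with $M2^{j_0}\le\frac12\log(1/\eps)$, or $j_0=0$ if there is none. The change is then at most $Me^{Mn}/\log(1/\eps)$.

Applied to the noise, this gives $\eta_k\le M/\log(1/\eps)$ for $k\ge1$. On $[0,\tau)$, compare with the solution that starts from zero with the same input. The output differs by $\nu+\cC^\flat S(\cdot)u_0$, and the second term has $L^1$ norm at most $M\|u_0\|$. The coefficients $z_n$ differ by at most $M\|u_0\|$. So $\eta_0$ is finite, and without noise \eqref{eq:crit} holds. Theorem~\ref{th:wp} gives (b).
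\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:low}}]
Let $\xi$ be the solution with $\xi(0)=0$ and constant input $d_{\max}$. Its coefficients at time $\theta$ are $d_{\max}b_n\int_0^\theta e^{\lambda_nr}dr$. For small $\delta$, those with $n\le\delta^{-1/2}$ are at least $\delta/M$ in absolute value at time $\delta$. Hence $\|\xi(\delta)\|\ge\delta^{3/4}/M$.

Suppose that $\delta\le T$ and $|\cC\xi|\le\eps$ on $[0,\delta]$. Take a closed-loop solution $u$ on $[0,t]$ with $u_0=0$, $d=0$ and $\nu=0$. On $[t-\delta,t]$, change the disturbance to $d_{\max}$ and the noise to $-\cC\xi(\cdot-t+\delta)$. The same pair $(y,\omega)$ now gives a closed-loop solution with final state $u(t)+\xi(\delta)$. One of the two final states has norm at least $\|\xi(\delta)\|/2$. It remains to choose $\delta$.

For the sensors of Theorem~\ref{th:two}, the components of $\cC\xi(\theta)/d_{\max}$ are
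\[
\sum_ne_n(0)b_n\int_0^\theta e^{\lambda_nr}dr,\qquad \beta\sum_n\frac{e_n(0)b_n}{\gamma+\kappa_n}\int_0^\theta e^{\lambda_nr}dr .
\]
From a fixed index on, the first series alternates and its terms decrease in absolute value, so it is $O(\theta)$. The second is $O(\theta)$ because $\sum|\gamma+\kappa_n|^{-1}<\infty$. We may take $\delta=\eps/M$.

For $\cC^\flat$, the Laplace transform of $\cC^\flat\xi$ is $d_{\max}/(pD(p))$. By \eqref{eq:D}, $|D(p)|\ge e^{\sqrt{|p|}/2}$ when $\re p$ is large. Inversion on the line $\re p=\sigma=(8\delta)^{-2}$ gives, for small $\delta$ and $\theta\le\delta$,
\[
|\cC^\flat\xi(\theta)|\le Me^{\sigma\delta-\sqrt\sigma/4}=Me^{-1/(64\delta)} .
\]
For small $\eps$ we may take $\delta=1/(128\log(1/\eps))$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:wp}}]
\emph{Existence and uniqueness.} We argue on one interval $[t_k,t_{k+1})$ at a time. Write $E_n=\hat z_n-z_n$. By \eqref{eq:f}, $\omega_0$ is bounded, and it is determined by the data up to $t_k$. Put
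\[
W(t)=\int_{t_k}^t(\omega-\omega_0+d)\,dr,\qquad \zeta(t)=E_0(t)-E_0(t_k)-\lambda_0\int_{t_k}^tE_0\,dr .
\]
Since $\dot z_0=\lambda_0z_0+\omega+d$, we have $s=W+\zeta$. The function $\zeta$ is Borel, does not depend on $\omega$, and satisfies $|\zeta|\le M\eta_k$. The law \eqref{eq:law} is thus equivalent to the scalar inclusion
\[
\dot W\in d(t)-K\sign\big(W+\zeta(t)\big),\qquad W(t_k)=0 .
\]
The right side is bounded, has nonempty compact convex values, is measurable in $t$, and is upper semicontinuous in $W$. Such an inclusion has an absolutely continuous solution \citep[Section~5]{Dei}. Since $\sign$ is monotone, the squared difference of two solutions is nonincreasing. So $W$ is unique on every subinterval starting at $t_k$. It determines $\omega=\omega_0+\dot W-d$, and hence $u$.

\emph{Estimates.} Since $K\ge d_{\max}$, we have $W\dot W\le0$ almost everywhere on the set where $|W|>\sup|\zeta|$. Hence $|W|\le\sup|\zeta|$, and $|s|\le M\eta_k$. Split the total input as
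\[
\omega+d=\sum_nf_n(\cdot-t_k)z_n(t_k)+\sum_nf_n(\cdot-t_k)E_n(t_k)+\dot W .
\]

Let $u^1$ be the solution that starts from $u(t_k)$ with the first input. By \eqref{eq:f}, this input depends only on the numbers $\langle B_\lambda,u(t_k)\rangle$. The $B_\lambda$ form an orthogonal basis of the range of $P$, so $\|Pu^1(t)\|\le M\|Pu(t_k)\|$. By \eqref{eq:modes} and biorthogonality, $\langle B_\lambda,u^1(t_{k+1})\rangle=0$ for every $\lambda$. Thus $Pu^1(t_{k+1})=0$.

The second input is bounded by $M\eta_k$, by \eqref{eq:f}. So is the norm of its response from the zero state.

The response to $\dot W$ has the coefficients
\[
b_n\int_{t_k}^te^{\lambda_n(t-r)}\dot W(r)\,dr=b_nW(t)+b_n\lambda_n\int_{t_k}^te^{\lambda_n(t-r)}W(r)\,dr .
\]
The left side is at most $M/(1+n^2)$ in absolute value, because $|\dot W|\le2K$. The right side is at most $M\eta_k$. The squared norm of this response is therefore at most
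\[
M\sum_{n\ge0}\min\big\{\eta_k^2,(1+n^2)^{-2}\big\}\le M\eta_k^{3/2}.
\]
Adding the three contributions proves the theorem.
\end{proof}

\section{Example}

We apply the results, without simulation, to the data used by \citet{LL}:
\[
\gamma=\tfrac14,\qquad\rho=\tfrac13,\qquad\alpha=\tfrac14,\qquad\beta=\tfrac12,\qquad d(t)=\sin20t .
\]
Here $\lambda_0=1/6$, so the uncontrolled system is unstable. Condition \eqref{eq:S} holds because $\gamma>0$ and $\alpha\beta>0$. By Theorem~\ref{th:two}, the gain $K=1$ and the measurements $u(0,t)$, $v(0,t)$ bring every initial state to rest in any chosen time.

Now place both sensors at a point $x_0\in(0,1]$. A zero $p$ corresponds to a nonzero function
\[
Y(x)=\cosh\big(x\sqrt Q\big)Y(0),\qquad Q=\begin{pmatrix}p+\rho&-\alpha\\-\beta&\gamma\end{pmatrix},
\]
with $Y(x_0)=0$ and $Y_2'(1)=0$. The eigenvalues of $Q$ satisfy $(\mu_1-\gamma)(\mu_2-\gamma)=-\alpha\beta<0$, so they cannot both be negative. Hence $Y(x_0)=0$ forces $Y(0)$ to be an eigenvector for an eigenvalue $-\sigma^2$, with $\sigma>0$ and $\cos\sigma x_0=0$. Its second component is nonzero because $\beta\ne0$. So $Y_2'(1)=0$ gives $\sigma=n\pi$ for some $n$. Conversely, $\lambda_n$ is a zero whenever $\cos n\pi x_0=0$.

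By Theorem~\ref{th:iff}, noise-free measurement of $u(x_0,t)$ and $v(x_0,t)$ allows finite-time rejection exactly when $x_0$ is not a fraction with even denominator in lowest terms. It is possible at $x_0=1/3$ and at $x_0=1$, and impossible at $x_0=1/2$.

\section{Conclusions}

For system \eqref{eq:sys} with noise-free measurements, all admissible disturbances can be rejected in finite time exactly when the spectrum is simple and the sensors have no zeros. A relay of gain $d_{\max}$, combined with an estimator and a periodic linear term, then achieves any prescribed settling time. One specific sensor is enough, but its best accuracy is only logarithmic in the noise level. For $\beta\ne0$, the two values at the uncontrolled end give the accuracy $\eps^{3/4}$. We have not determined the best accuracy for other sensors, and we have not studied errors in the coefficients.

\end{document}
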